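# Convergence Rates beyond $O(\sqrt\delta)$ for Tikhonov Regularization of Finitely Smoothing Inverse Problems with Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized least squares problems with attainable data and constant pointwise bounds, in $L^2$ over $\mathbb R^d$ or the torus. The operator is smoothing of order $a$, and the solution satisfies a projected source condition of order $\nu>1/2$, with $2\nu a>d/2$ if the bounds are two-sided. For $a<5/2$, Tikhonov regularization converges with rate $O(\delta^\theta)$ for some $\theta>1/2$, whatever the active set. For $a\ge5/2$, no method does so for all such solutions. We also determine the optimal worst case order for all $a$ and $\nu$, and attain it with a modified, nonconvex functional. The upper bounds extend to nonlinear problems under the usual Lipschitz and smallness conditions.

**Keywords.** Regularization, inverse problems, pointwise constraints, projected source conditions, optimal rates.

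## 1 Introduction

This paper asks how fast constrained regularized solutions converge when the exact solution is more regular than the rate $O(\sqrt\delta)$ requires. Let $C$ be a closed convex set, $\hat x\in C$, $z=\varphi(\hat x)$ and $\|z^\delta-z\|\le\delta$. Given an a-priori guess $x_0$, one approximates $\hat x$ by a solution $x_\epsilon^\delta$ of

$$(\mathcal P_\epsilon)\qquad \min\ J_\epsilon(x)=\|\varphi(x)-z^\delta\|^2+\epsilon^2\|x-x_0\|^2\quad\text{over }x\in C.$$

With $A=\varphi'(\hat x)$ and $P$ the projection onto $C$, Chavent and Kunisch [CK] use the regularity condition

$$(\mathbf R_\nu)\qquad \hat x\in P\big(x_0+\operatorname{rg}(A^*A)^\nu\big).$$

They obtain the rate $O(\delta^{2\nu/(2\nu+1)})$ for linear problems with $\nu\le\frac12$, and $O(\sqrt\delta)$ for nonlinear problems with $\nu=\frac12$ [CK, Theorems 7, 10, 15]. Their Remark 11 leaves open whether $\nu>\frac12$ gives more, as it does without constraints.

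We answer this question for $C=\{0\le x\le b\}$, $0<b\le\infty$, in $L^2$ over $\mathbb R^d$ or the torus. We assume that $\nu>\frac12$, that $\operatorname{rg}(A^*A)^\nu=H^s$ with $s=2\nu a$, that $x_0\in H^s$, and that $s>d/2$ if $b<\infty$. Nothing is assumed about the active set. For linear $\varphi$ we prove the following.

- If $a<\frac52$, then $(\mathbf R_\nu)$ implies $\|x_\epsilon^\delta-\hat x\|=O(\delta^\theta)$ for some $\theta>\frac12$ and an a-priori choice of $\epsilon$.

- If $a\ge\frac52$, then every reconstruction method fails to reach any such rate for some $\hat x$ satisfying $(\mathbf R_\nu)$.

- On source sets of sufficiently large radius (any radius if $x_0=0$), the best possible worst case error has the exact order
$$\Theta(\delta)=\begin{cases}\delta^{2\nu/(2\nu+1)}&\text{if } s<\frac52,\\ \delta^{5/(5+2a)}|\log\delta|^{a/(5+2a)}&\text{if } s=\frac52,\\ \delta^{5/(5+2a)}&\text{if } a<\frac52<s,\\ \delta^{1/2}|\log\delta|^{-1/4}&\text{if } a=\frac52,\\ \delta^{1/2}&\text{if } a>\frac52.\end{cases}$$

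Both upper bounds remain true for nonlinear $\varphi$ if the hypotheses of [CK, Theorem 15] hold as well. The order $\Theta$ is attained by penalizing the source. For $(\mathcal P_\epsilon)$ itself we do not determine the best exponent $\theta$.

Earlier rates beyond $\sqrt\delta$ rest on further hypotheses. Neubauer [N1, N2] obtains $O(\delta^{2/3})$ under additional conditions involving the geometry of $C$ at $\hat x$. Lorenz and Rösch [LR] discuss inactive constraints. Grasmair [G] and Sprung and Hohage [SH] impose source conditions on the dual solution. For pointwise bounds, the higher rates in [WW, D] come from a measure condition on the adjoint state, which vanishes for attainable data. For $\nu=\frac12$, Flemming and Hofmann [FH] relate $(\mathbf R_\nu)$ to variational inequalities, and Ito and Jin [IJ] weaken the nonlinearity condition.

Truncation preserves $H^s$ for $s<\frac32$ and not beyond [BM, O]. In that range the upper bound $\Theta$ also follows from this fact by interpolation. Our threshold $\frac52$ arises from applying a related estimate to the gradient of the source. The use of Rolle's theorem and $p$-variation in Lemma 1 comes from the theory of superposition operators, see [BLS]. The iteration in Theorem 4 is Widman's hole-filling argument [W], applied to frequencies. The comparison in Lemma 8 adapts an idea of Neubauer [N3].

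Section 2 contains the hypotheses and an inequality for $P$ on which the new rates depend. Linear problems are treated in Section 3 and nonlinear ones in Section 4.

## 2 Preliminaries

**(i) The setting.** Let $\Omega$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $E=L^2(\Omega)$, let $F$ be a real Hilbert space, and let $A:E\to F$ be bounded and linear. The norm of $H^r(\Omega)$ is written $\|\cdot\|_r$. The projection onto $C=\{x\in E:0\le x\le b\}$ is $Pf=\min(f^+,b)$, and pointwise

$$(Pg-Pf)(g-f)\ge(Pg-Pf)^2.\tag{1}$$

Fix $a>0$, $\nu>\frac12$ and $s=2\nu a$. We assume:

**(H1)** $\operatorname{rg}(A^*A)^\nu=H^s$ and $x_0\in H^s$. If $b<\infty$, then $s>d/2$.

**(H2)** $\hat x=P\hat f$, where $\hat f=x_0+(A^*A)^\nu w$ and $\|w\|\le\rho$.

For example, the range condition holds for every $\nu$ if $A$ is a convolution whose symbol has modulus comparable to $(1+|\omega|)^{-a}$.

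By (H1), $A$ is injective. Put $\Lambda=(A^*A)^{-1/(2a)}$. The closed graph theorem, interpolation and duality give

$$\|\Lambda^ru\|\sim\|u\|_r\quad(|r|\le s),\qquad\text{in particular}\quad\|Au\|\sim\|u\|_{-a}.\tag{2}$$

Since $\operatorname{rg}(A^*A)^{1/2}=\operatorname{rg}A^*$, there is $\hat w\in F$ with $\|\hat w\|\le c\rho$ and

$$\hat x=P(x_0+A^*\hat w).\tag{3}$$

The letter $c$ denotes constants independent of $\delta$, $\epsilon$ and of the scale $h$ introduced below.

**(ii) The regularized problem with exact data.** Let $x_\epsilon$ minimize $\|A(x-\hat x)\|^2+\epsilon^2\|x-x_0\|^2$ over $C$, and put $w_\epsilon=-\epsilon^{-2}A(x_\epsilon-\hat x)$. The optimality condition reads $x_\epsilon=P(x_0+A^*w_\epsilon)$. By (1) and (3),
$$\|x_\epsilon-\hat x\|^2\le\epsilon^2\langle w_\epsilon,\hat w-w_\epsilon\rangle,$$
so that

$$\|w_\epsilon\|\le\|\hat w\|,\qquad\|x_\epsilon-\hat x\|\le\tfrac12\epsilon\|\hat w\|.\tag{4}$$

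**(iii) An inequality for the projection.** Scales $h$ are always dyadic, $h=2^{-j}\le h_0$, with a small $h_0$ depending on $d$. Let $S_h$ be the Fourier projection onto the frequencies $|\omega|\le1/h$. Put $\Delta_0=S_1$ and $\Delta_l=S_{2^{-l}}-S_{2^{1-l}}$ for $l\geq1$, and define the seminorms

$$W_h(u)=\|(1-h^2\Delta)^{-3/2}u\|,\qquad N_h(u)=\|u-S_hu\|+\sum_{l=0}^j(2^lh)^{5/2}\|\Delta_lu\|.$$

By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$W_h(u)\le h^{-r}\|u\|_{-r}\ \ (0\le r\le3),\qquad N_h(u)\le c\|u\|_r\begin{cases}h^r&0\le r<\frac52,\\h^{5/2}|\log h|^{1/2}&r=\frac52,\\h^{5/2}&r>\frac52.\end{cases}\tag{5}$$

We shall need the condition

$$h\|\nabla S_hf\|_{L^\infty}\le b/8.\tag{6}$$

It is void if $b=\infty$. Otherwise its left side is at most $ch^\vartheta\|f\|_s$ for $0<\vartheta<\min(1,s-d/2)$. Hence (6) holds for small $h$, uniformly on bounded subsets of $H^s$.

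For a function $y$ on the line or on a circle, let $V(y)$ be the supremum of $(\sum_i|y(t_i')-y(t_i)|^2)^{1/2}$ over finite families of nonoverlapping intervals $[t_i,t_i']$. This is a seminorm. The elementary inequality $|p-q|^2\le2\big|p|p|-q|q|\big|$ gives $V(y)^2\le4\|y\|\,\|y'\|$.

**Lemma 1.** *Let $\gamma>0$. Let $v$ be a smooth function on $\mathbb R$ vanishing at infinity, or on a circle of length $m/\gamma$ with an integer $m\ge8$. Then*
$$\int\big((|v'|-\gamma|v|)^+\big)^2\le c\gamma^{-1}V(v')^2.$$

**Proof.** By Rolle's theorem, each of finitely many zeros of $v$ is followed by a zero of $v'$ before the next of them. On the line this also holds for the last one, because $v$ vanishes at infinity. Therefore $\sum_{v(t)=0}|v'(t)|^2\le V(v')^2$.

Divide the domain into intervals $I_n$ of length $1/\gamma$. Let $I_n^*$ be concentric with $I_n$ and five times as long, and let $o_n$ be the oscillation of $v'$ on $I_n^*$. Then $\sum o_n^2\le cV(v')^2$.

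Suppose that $t\in I_n$ and $|v'(t)|>\max(\gamma|v(t)|,2o_n)$. Then $|v'|\ge|v'(t)|/2$ on $I_n^*$. So $v$ has a zero $t^*\in I_n^*$, and $|v'(t)|\le2|v'(t^*)|$. Thus on $I_n$ the integrand is at most
$$4o_n^2+4\sum_{t^*\in I_n^*,\,v(t^*)=0}|v'(t^*)|^2.$$
Summation over $n$ gives the claim. □

For the rest of this section we dilate $\Omega$ by the factor $1/h$, and all constants depend only on $d$. The dilation multiplies $\|\cdot\|$, $W_h$ and $N_h$ by a common factor. It turns $W_h$ into $\|\cdot\|_{-3}$, and $\Delta_lu$ then has its spectrum in $|\omega|\le2^lh\le1$. For each integer point $k$ of the dilated domain, let $B_k^i$ be the closed ball with center $k$ and radius $\sqrt d+i$. We write $B_k=B_k^7$.

**Lemma 2.** *If $u=S_hu$, there are numbers $\beta_k(u)=\beta_k(-u)$ with*
$$\sup_{B_k}|D^3u|\le\beta_k(u),\qquad\sum_k\beta_k(u)^2\le cN_h(u)^2,$$
*and with the following property. Every $t_0\in B_k^4$ lies at distance $1$ from the center of a ball $B$ of radius $\frac14$ such that*

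$$u\ge u(t_0)+c^{-1}\|\nabla u\|_{C^2(B_k)}-\beta_k(u)\quad\text{on }B.\tag{7}$$

**Proof.** Let $R=\sqrt d+7$, fix a dyadic $\gamma\le1/(8Rd)$, and put
$$\Gamma=\sum_{i,m}(|\partial_i\partial_mu|-\gamma|\partial_mu|)^+.$$
Apply Lemma 1 to $\partial_mu$ on the lines in direction $i$, and use $V(y)\le2\|y\|^{1/2}\|y'\|^{1/2}$ for each $y=\partial_i\partial_m\Delta_lu$. Integration over the lines and Minkowski's inequality give

$$\|\Gamma\|\le c\sum_l\|D^2\Delta_lu\|^{1/2}\|D^3\Delta_lu\|^{1/2}\le cN_h(u).$$

Since $u$ has its spectrum in the unit ball, Sobolev's inequality gives
$$\sum_k\sup_{B_k}|D^3u|^2\le c\|D^3u\|_d^2\le c\|D^3u\|^2\le cN_h(u)^2.$$

In the unit cube centered at $k$, choose a point $t_k$ at which $\Gamma^2$ does not exceed its mean over the cube. Put $\beta_k'=\Gamma(t_k)+\sup_{B_k}|D^3u|$ and $p=\nabla u(t_k)$. Then $\sum\beta_k'^2\le cN_h(u)^2$ and $|D^2u(t_k)|\le d\gamma|p|+\beta_k'$. By Taylor's formula,

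$$|\nabla u-p|\le\tfrac14|p|+c\beta_k'\ \text{ on }B_k,\qquad\|\nabla u\|_{C^2(B_k)}\le c(|p|+\beta'_k).$$

Let $n$ be a unit vector with $p\cdot n=|p|$. For $|y-n|\le\frac14$ we obtain
$$u(t_0+y)-u(t_0)\ge\tfrac34|p|-\tfrac54\big(\tfrac14|p|+c\beta_k'\big).$$
This gives (7), with $\beta_k(u)$ a fixed multiple of $\beta_k'$. □

If $u(t_0)\ge0$, then (7) implies

$$u\ge c^{-1}\|u\|_{C^3(B_k)}-\beta_k(u)\quad\text{on }B.\tag{8}$$

**Proposition 3.** *Let $f,g\in E$, and let $f$ satisfy (6). Put $e=Pg-Pf$ and $\eta=W_h(e)+N_h(f)$. Then*

$$\tfrac14\|e\|^2\le\langle e,g-S_hg\rangle+c\,\eta\,(\eta+N_h(g)).\tag{9}$$

*If moreover $f=S_hf$, $g=S_hg$, and $g$ satisfies (6), then*

$$\|e\|^2\le c\,W_h(e)\,(\eta+N_h(g)).\tag{10}$$

**Proof.** *Step 1 (Localization).* Replacing $f$ by $S_hf$ changes $e$ by at most $N_h(f)$ in norm and at most doubles $\eta$. It therefore suffices to prove (9) for $f=S_hf$, with $\frac12$ in place of $\frac14$. Put $u=S_hg$, $v=g-u$, and

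$$\mu_k=\sup\Big\{\int e\psi:\ \psi\in C_c^\infty(\operatorname{int}B_k),\ \|\psi\|_3\le1\Big\},\qquad\eta_k=\mu_k+\beta_k(f),$$
$$D_k=\eta_k+\beta_k(u)+\|v\|_{L^2(B_k)},\qquad n_k=\|u-f\|_{C^3(B_k)}.$$

The balls $B_k$ have bounded overlap. Testing $e$ with sums of the functions $\psi$ therefore gives $\sum\mu_k^2\le cW_h(e)^2$. Consequently $\sum\eta_k^2\le c\eta^2$ and $\sum D_k^2\le c(\eta+N_h(g))^2$.

Constants $M\ge2$ and $M'\ge2M$ will be fixed in Steps 2 and 3. We give $k$ the first of the following types that applies:

- Type 0: $b\le M'\eta_k$.
- Type 1: $f\le M\eta_k$ on $B_k^4$.
- Type 2: $f\ge b-M\eta_k$ on $B_k^4$.
- Type 3: all other $k$.

If $b=\infty$, only types 1 and 3 occur. The substitution $(f,g,u)\mapsto(b-f,b-g,b-u)$ changes the signs of $e$ and $v$, preserves (7), and exchanges the conditions of types 1 and 2.

Choose smooth functions $0\le\chi_k\le1$, each a translate of one of two fixed functions. For type 3, let $\chi_k=1$ on $B_k^6$, with support inside $B_k$. For the other types, let $\chi_k=1$ on $B_k^0$, with support in $B_k^1$. The partition of unity $\theta_k=\chi_k/\sum_l\chi_l$ satisfies $\|\theta_k\|_{C^3}\le c$ and $\theta_k\ge\chi_k/c$, with $c$ independent of $M$ and $M'$. We shall prove

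$$\int\theta_ke\,v\ge\tfrac12\int\theta_ke^2-c\,\eta_kD_k.\tag{11}$$

Summation over $k$ then gives (9). From here on we drop the index $k$ from the local quantities. With $I=\int\theta e(g-f)$, inequality (1) and the definition of $\mu$ give

$$I\ge\int\theta e^2,\qquad\Big|I-\int\theta ev\Big|=\Big|\int\theta e(u-f)\Big|\le c_1\mu n.\tag{12}$$

*Step 2 (Type 3).* The constants $c_0,\dots,c_3$ are independent of $M$ and $M'$. By continuity there is $t_0\in B^4$ with $M\eta\le f(t_0)\le b-M\eta$. By symmetry we may assume $f(t_0)\le b/2$. Then (6) and (7) provide a ball $B\subset B^6$ of radius $\frac14$ on which $M\eta/2\le f\le b-M\eta/2$. Hence

$$e(g-f)\ge|g-f|\min(|g-f|,M\eta/2)\quad\text{on }B.$$

Suppose that $n>c_0MD$, with $c_0$ large. We have $|D^3(u-f)|\le D$ on $B_k$, and all norms on quadratic polynomials are equivalent. Thus $n\le c(\sup_B|u-f|+D)$, and so $\sup_B|u-f|\ge n/c$. The function $u-f$ has Lipschitz constant at most $cn$ on $B_k$. Hence, for some $c_2>0$, we have $|u-f|\ge2c_2n$ on a subset of $B$ of measure $2c_2$.

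By Chebyshev's inequality, $|v|\le c_2n$ outside a subset of $B$ of measure $(D/c_2n)^2\le c_2$. So $|g-f|\ge c_2n\ge M\eta/2$ on a subset of $B$ of measure $c_2$. Therefore $I\ge c_3M\eta n$, with $c_3>0$.

Fix $M=\max(2,2c_1/c_3)$. Then (12) gives $\int\theta ev\ge I/2$, and (11) follows. If instead $n\le c_0MD$, then (11) follows directly from (12).

*Step 3 (Types 0, 1, 2).* For type 0 we have $|e|\le M'\eta$, and (11) is immediate. By symmetry it remains to treat type 1.

Put $y=Pg\ge0$. We have $0\le Pf\le M\eta$ on $B^4$. Testing $y=e+Pf$ with a fixed cutoff function gives $\int_{B^3}y\le c\eta$. We claim that

$$\|u\|_{C^3(B_k)}\le cD\quad\text{if $u$ is positive somewhere in }B^1.\tag{13}$$

Let $m=\|u\|_{C^3(B_k)}$, and suppose that $m$ exceeds a large multiple of $D$. By (8) and Chebyshev's inequality, $g\ge m/c$ on half of a ball of radius $\frac14$ contained in $B^3$. Thus $\min(m/c,b)\le c'\eta$, where $c'$ does not depend on $M'$. Fix $M'=\max(2M,c')$. Since $b>M'\eta$, we obtain $m\le c\eta$. This proves (13).

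In particular $u^+\le cD$ on $B^1$. So $yv=yg-yu\ge y^2-cDy$ there, and

$$\int\theta ev=\int\theta yv-\int\theta(Pf)v\ge\int\theta y^2-c\eta D.$$

Since $y^2\ge\frac12e^2-(Pf)^2$, this proves (11).

*Step 4 (Proof of (10)).* Now $v=0$, and it suffices to show that $\int\theta e^2\le c\mu D$. By (12) this holds whenever $n\le cD$. For type 3, the only other possibility is $n>c_0MD$, and then Step 2 gives $I=0$.

For types 0 and 1 we have $|e|\le cD$ on $B^1$. If $e$ does not change sign there, then
$$\int\theta e^2\le cD\Big|\int\theta e\Big|\le c\mu D.$$

If $e$ changes sign in $B^1$, we show that $n\le cD$. For type 0, the function $u-f$ has a zero in $B^1$, so (6) and Bernstein's inequality give $n\le cb\le cD$. For type 1, both $u$ and $f$ are positive somewhere in $B^1$. Then (13) bounds $\|u\|_{C^3(B_k)}$ by $cD$, and (8), together with $f\le M\eta$ on $B^4$, does the same for $f$. Type 2 follows by symmetry. □

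## 3 Rate of convergence for regularized linear problems

In this section $\varphi=A$. The first result concerns $(\mathcal P_\epsilon)$ itself.

**Theorem 4.** *Let (H1) hold with $a<\frac52$. There is $\kappa>0$, depending only on $A$, $a$, $\nu$ and $d$, such that (H2) implies, for small $\epsilon$,*

$$\|x_\epsilon-\hat x\|\le c\,\epsilon^{1+\kappa},\qquad\|x_\epsilon^\delta-\hat x\|\le\frac{\delta}{2\epsilon}+c\,\epsilon^{1+\kappa}.$$

*The constant $c$ depends on $\hat x$ only through $\rho$. In particular, if $\epsilon\sim\delta^{1/(2+\kappa)}$, then*
$$\|x_\epsilon^\delta-\hat x\|=O(\delta^\theta),\qquad\theta=\frac{1+\kappa}{2+\kappa}>\frac12.$$

**Proof.** *Step 1 (Spectral splitting).* Fix $0<\tau\le a$ such that $\sigma=a+\tau$ satisfies $\sigma\le s$ and $\sigma<\frac52$. Put $R=\|x_0\|_s+\|\hat f\|_s$. The constants in Steps 1 and 2 depend only on $A$, $a$, $\nu$ and $d$.

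Write $\alpha=\epsilon^2$, $e=x_\epsilon-\hat x$, $\xi=A^*w_\epsilon$ and $g=x_0+\xi$. Then
$$e=Pg-P\hat f=-\alpha\Lambda^{2a}\xi.$$
Let $m$ be the spectral measure of $\Lambda$ associated with the vector $\Lambda^a\xi$. Its total mass is $\|w_\epsilon\|^2\le\|\hat w\|^2$. For a scale $h$ define

$$U=m(\{\lambda>1/h\}),\qquad K^2=\int\min\{(h\lambda)^{2\tau},(h\lambda)^{-2a}\}\,dm(\lambda),$$
$$X=K+U^{1/2},\qquad p=\alpha h^{-2a},\qquad Y=Rh^{2a+\tau}/\alpha.$$

We assume $p\le1$, so that $Rh^\tau=pY\le Y$. Let $\Pi$ be the spectral projection of $\Lambda$ for $\lambda\le1/h$, and put $\xi'=\Pi\xi$ and $\xi''=\xi-\xi'$. By (2) and $\tau\le a$,

$$\|\xi''\|+h^\sigma\|\xi'\|_\sigma\le ch^aK,\qquad\|\Pi e\|+h^{-a}\|\Lambda^{-a}(e-\Pi e)\|\le\alpha h^{-a}X.\tag{14}$$

*Step 2 (Estimate at one scale).* We apply (9) with $f=\hat f$. From (5) and (14),

$$\eta\le c\alpha h^{-a}(X+Y),\qquad\eta+N_h(g)\le ch^a(pX+K+Y).$$

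Next we write $g-S_hg=\xi''+\psi$, where $\psi=-S_h\xi''+(1-S_h)(\xi'+x_0)$. By (14),
$$\|\psi\|+h^a\|\psi\|_a\le ch^a(K+Y).$$
Splitting $e$ into $\Pi e$ and $e-\Pi e$, we find $|\langle e,\psi\rangle|\le c\alpha X(K+Y)$. Moreover $\langle e,\xi''\rangle=-\alpha U$. Thus (9) yields

$$\frac{\|e\|^2}{4\alpha}+U\le c(X+Y)(pX+K+Y).$$

If $p\le p_0$ for a sufficiently small constant $p_0$, Young's inequality bounds the right side by $\frac12U+c(K^2+Y^2)$. Hence

$$\|e\|^2/\alpha+U\le c(K^2+Y^2).\tag{15}$$

*Step 3 (Iteration over the scales).* Let an index $j$ refer to $h=2^{-j}$. Summing geometric series under the integral gives $\sum_{i\ge j}K_i^2\le c(U_j+K_j^2)$. Put

$$\Phi_j=\|e\|^2/\alpha+\sum_{i\ge j}K_i^2.$$

Then $\Phi_j\le c\|\hat w\|^2$ by (4). By (15) there is $c_*\ge2$, depending only on $A,a,\nu,d$, such that $\Phi_j\le c_*(K_j^2+Y_j^2)$. Since $K_j^2=\Phi_j-\Phi_{j+1}$, this means

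$$\Phi_{j+1}\le(1-1/c_*)\Phi_j+Y_j^2.$$

For small $\alpha$ we may use this inequality for all $j$ with
$$(\alpha/p_0)^{1/(2a)}\le2^{-j}\le\alpha^{2/(4a+\tau)}.$$
For these $j$ we have $Y_j\le R\alpha^{\tau/(4a+\tau)}$, and their number is at least $\frac{\tau}{2a(4a+\tau)}\log_2(1/\alpha)-c$. It follows that $\|e\|^2/\alpha\le c\alpha^\kappa$, with

$$\kappa=\frac{\tau}{4a+\tau}\min\Big\{2,\ \frac{-\log_2(1-1/c_*)}{2a}\Big\}.$$

This is the first estimate.

*Step 4 (Noise).* The optimality conditions for $x_\epsilon^\delta$ and $x_\epsilon$ show that their difference $y$ satisfies $\|Ay\|^2+\epsilon^2\|y\|^2\le\delta\|Ay\|$. Hence $\|y\|\le\delta/(2\epsilon)$. □

We now determine the best order that (H2) allows. The function $\Theta$ was defined in Section 1.

**Theorem 5.** *Let (H1) hold, and let $\delta$ be small.*

*(i) The functional $\|APf-z^\delta\|^2+\delta^2\|f\|_s^2$ has a minimizer over $H^s$. Under (H2), every minimizer $f_\delta$ satisfies $\|Pf_\delta-\hat x\|\le c\,\Theta(\delta)$, where $c$ depends on $\hat x$ only through $\rho$.*

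*(ii) Let $\rho>\|\Lambda^sx_0\|$. For every map $\mathcal R:F\to E$ there are $\hat x$ satisfying (H2) and $z^\delta$ with $\|z^\delta-A\hat x\|\le\delta$ such that $\|\mathcal Rz^\delta-\hat x\|\ge\Theta(\delta)/c$. Here $c$ is independent of $\mathcal R$.*

**Proof.** *Step 1 (Stability).* We show that for $f,g$ in a bounded subset of $H^s$ and $e=Pg-Pf$,

$$\|e\|_{-a}\le\delta\quad\Longrightarrow\quad\|e\|\le c\,\Theta(\delta).\tag{16}$$

For $a>\frac52$, inequality (1) gives $\|e\|^2\le\|e\|_{-a}\|g-f\|_a\le c\delta$.

For $a<\frac52$, inequality (9) gives
$$\|e\|\le c\big(h^{-a}\delta+N_h(f)+N_h(g)\big).$$
We insert (5) and choose $h$ comparable to $\delta^{1/(s+a)}$, $(\delta|\log\delta|^{-1/2})^{2/(5+2a)}$ or $\delta^{2/(5+2a)}$, according as $s<\frac52$, $s=\frac52$ or $s>\frac52$.

For $a=\frac52$ we have $s>\frac52$, and we apply (10) to $S_hf$ and $S_hg$. These differ from $f$ and $g$ by at most $ch^s$ in norm. Hence

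$$\|e\|^2\le c\big(W_h(e)^2+h^{5/2}W_h(e)+h^{s+5/2}\big).$$

Since $\sum_hh^5(1+h^2|\omega|^2)^{-3}\le c(1+|\omega|^2)^{-5/2}$, we have $\sum_hh^5W_h(e)^2\le c\delta^2$. Fix $\vartheta$ with $1/(s+\frac52)<\vartheta<\frac15$. The interval $[\delta^{1/5},\delta^\vartheta]$ contains at least $|\log\delta|/c$ dyadic scales. One of them therefore satisfies
$$h^{5/2}W_h(e)\le c\delta|\log\delta|^{-1/2}.$$
For this $h$, all three terms above are at most $c\delta|\log\delta|^{-1/2}$. This proves (16).

*Step 2 (Proof of (i)).* Weak convergence in $H^s$ implies strong convergence in $L^2_{\rm loc}$. So $P:H^s\to E$ is weakly sequentially continuous, and minimizers exist. Comparison with $\hat f$ gives $\|f_\delta\|_s\le c$ and $\|A(Pf_\delta-\hat x)\|\le c\delta$. Now use (2) and (16).

*Step 3 (Two parabolas).* For small $r>0$ let
$$\pi_1(t)=r^2-t^2,\qquad\pi_2(t)=2r^2-8t^2,\qquad e_r=\pi_1^+-\pi_2^+$$
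on $\mathbb R$. The function $e_r$ is even and has integral zero. So its Fourier transform is bounded by $cr^3\min(r^2\omega^2,1)$. Splitting the Fourier integral at $|\omega|=1/r$, and using $e_r(t)=r^2e_1(t/r)$, we obtain

$$\|e_r\|\sim r^{5/2},\qquad\|e_r\|_{-a}\le c\begin{cases}r^{5/2+a}&a<\frac52,\\r^5|\log r|^{1/2}&a=\frac52,\\r^5&a>\frac52.\end{cases}\tag{17}$$

Let $\chi\in C_c^\infty(-\frac12,\frac12)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. For $r=2^{-n-1}$ we put $f_i=\lambda\chi_r\pi_i$, where

| | $\chi_r(t)$ | $\lambda$ |
|---|---|---|
| $s<\frac52$ | $\chi(t/4r)$ | $\lambda_0r^{s-5/2}$ |
| $s=\frac52$ | $n^{-1}\sum_{j=0}^{n-1}\chi(2^jt)$ | $\lambda_0n^{1/2}$ |
| $s>\frac52$ | $\chi(t)$ | $\lambda_0$ |

In each case $f_1^+-f_2^+=\lambda e_r$ and $\|f_i\|_s\le c\lambda_0$. The norm bound is clear in the last case and follows by scaling in the first. In the second case, $y_j=\chi(2^jt)\pi_i(t)$ satisfies $\|y_j\|_2\le c2^{-j/2}$ and $\|y_j\|_3\le c2^{j/2}$. So the $H^{5/2}$ inner product of $y_j$ and $y_l$ is at most $c2^{-|j-l|/2}$ in modulus, and $\|\sum_jy_j\|_{5/2}\le cn^{1/2}$. If $b<\infty$, then $s>\frac12$, so $f_i\le b$ for small $r$.

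We pass to $\Omega$ by multiplying with $\chi(t_2)\cdots\chi(t_d)$. This operation commutes with taking positive parts, multiplies $L^2$ norms by a constant, and is bounded in $H^s$ and in $H^{-a}$.

*Step 4 (Proof of (ii)).* Since $\rho>\|\Lambda^sx_0\|$, both $Pf_1$ and $Pf_2$ satisfy (H2) if $\lambda_0$ is small. Choose the largest dyadic $r$ for which (2) and (17) guarantee $\|A(Pf_1-Pf_2)\|\le\delta$. In each of the five cases this gives
$$\|Pf_1-Pf_2\|\sim\lambda r^{5/2}\sim\Theta(\delta).$$
The datum $z^\delta=APf_1$ is admissible for both solutions. For one of them, the error of $\mathcal R$ is at least half their distance. □

In Theorem 5(ii) the unfavorable solution may depend on $\delta$. For $a\ge\frac52$, a single solution already excludes every exponent above $\frac12$. Hence the restriction on $a$ in Theorem 4 is necessary.

**Theorem 6.** *Let (H1) hold with $a\ge\frac52$, and let $\mathcal R_\delta:F\to E$, $\delta>0$, be arbitrary maps. There are $\hat f\in C_c^\infty(\Omega)$, numbers $\delta_n\to0$ and data $z_n$ such that $\hat x=P\hat f$ satisfies $(\mathbf R_\nu)$ and*

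$$\|z_n-A\hat x\|\le\delta_n,\qquad\|\mathcal R_{\delta_n}z_n-\hat x\|\ge\delta_n^{1/2+1/n}.$$

**Proof.** Take disjoint open intervals $I_n\subset(0,\frac14)$ with centers $t_n$. Take $\chi_n\in C_c^\infty(I_n)$ with $0\le\chi_n\le1$ and $\chi_n=1$ near $t_n$. Put $f_{n,i}=\lambda_n\chi_n\pi_i(\cdot-t_n)$ with $r=r_n$, and transfer these functions to $\Omega$ as above. Fix $\lambda_n>0$ so small that $\|f_{n,i}\|_{C^n}\le2^{-n}\min(b,1)$ for all $r_n\le1$.

Let $\delta_n=r_n^5|\log r_n|$ and $d_n=\delta_n^{1/2+1/n}$. By (17) we can successively choose $r_n\to0$ so small that

$$\|A(f_{n,1}^+-f_{n,2}^+)\|\le\tfrac12\delta_n,\qquad\|f_{n,1}^+-f_{n,2}^+\|\ge4d_n,$$
$$\|f_{n,i}^+\|\le2^{-n}\min\{d_l,\ \delta_l/(2\|A\|)\}\quad\text{for all }l<n.$$

Given $i_1,\dots,i_{n-1}$, put $y_n=\sum_{l<n}f_{l,i_l}^+$ and $z_n=A(y_n+f_{n,1}^+)$. Choose $i_n\in\{1,2\}$ such that
$$\|\mathcal R_{\delta_n}z_n-y_n-f_{n,i_n}^+\|\ge2d_n.$$
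The function $\hat f=\sum_nf_{n,i_n}$ is smooth and compactly supported, so it belongs to $H^s=x_0+\operatorname{rg}(A^*A)^\nu$. Moreover $P\hat f=\sum_nf_{n,i_n}^+$. The terms with index greater than $n$ change this sum by at most $d_n$, and its image under $A$ by at most $\delta_n/2$. Both assertions follow. □

**Remark 7.** For $A=(1-\Delta)^{-1}$ we have $a=2$. The optimal order is then $\delta^{2\nu/(2\nu+1)}$ for $\frac12<\nu<\frac58$, and $\delta^{5/9}$ for all $\nu>\frac58$. For $\nu=1$ and general $a$, the unconstrained order $\delta^{2/3}$ remains attainable on the source sets of Theorem 5(ii) exactly when $a<\frac54$.

## 4 Rate of convergence for regularized nonlinear problems

Let $\varphi:C\to F$ and $z=\varphi(\hat x)$. We use the following hypothesis.

**(H3)** $\varphi$ is weakly sequentially closed. The remainder $r(x)=\varphi(x)-z-A(x-\hat x)$ satisfies $\|r(x)\|\le\frac L2\|x-\hat x\|^2$ on $C$. Some $\hat w$ satisfying (3) has $q=L\|\hat w\|<1$.

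The assumptions of [CK, Theorem 15] imply (H3) with $A=\varphi'(\hat x)$. Weak closedness ensures that $(\mathcal P_\epsilon)$ has solutions. As before, $x_\epsilon$ denotes the solution of the linear problem in Section 2(ii).

**Lemma 8.** *Under (H3), every solution $x_\epsilon^\delta$ of $(\mathcal P_\epsilon)$ satisfies*
$$(1-\sqrt q)\,\|x_\epsilon^\delta-\hat x\|\le\frac\delta\epsilon+3\|x_\epsilon-\hat x\|.$$

**Proof.** Let $w'\in F$, $y=P(x_0+A^*w')$ and $x\in C$. The variational inequality for the projection gives

$$\langle y-x_0,x-y\rangle\ge\langle w',A(x-y)\rangle=\langle w',\varphi(x)-\varphi(y)-r(x)+r(y)\rangle.$$

Expanding $\|x-x_0\|^2$ around $y$ and completing squares, we obtain

$$\begin{aligned}J_\epsilon(x)-J_\epsilon(y)\ge{}&\|\varphi(x)-z^\delta+\epsilon^2w'\|^2-\|\varphi(y)-z^\delta+\epsilon^2w'\|^2\\&+\epsilon^2\|x-y\|^2-\epsilon^2L\|w'\|\big(\|x-\hat x\|^2+\|y-\hat x\|^2\big).\end{aligned}\tag{18}$$

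Take $x=x_\epsilon^\delta$, $y=x_\epsilon$ and $w'=w_\epsilon$. The left side is then nonpositive, and
$$\varphi(y)-z^\delta+\epsilon^2w'=z-z^\delta+r(y).$$
By (4), $L\|w_\epsilon\|\le q$ and $\|r(y)\|\le\frac\epsilon4\|y-\hat x\|$. Hence

$$\|x-y\|\le\frac\delta\epsilon+\tfrac14\|y-\hat x\|+\sqrt q\,\big(\|x-\hat x\|+\|y-\hat x\|\big).$$

The triangle inequality completes the proof. □

**Theorem 9.** *Let (H1), (H2) and (H3) hold.*

*(i) If $a<\frac52$, and $\kappa$ is the number from Theorem 4, then for small $\epsilon$ every solution of $(\mathcal P_\epsilon)$ satisfies*
$$\|x_\epsilon^\delta-\hat x\|\le\frac{1}{1-\sqrt q}\Big(\frac\delta\epsilon+c\,\epsilon^{1+\kappa}\Big).$$
*The choice $\epsilon\sim\delta^{1/(2+\kappa)}$ gives the rate $O(\delta^{(1+\kappa)/(2+\kappa)})$.*

*(ii) For every $a>0$, the functional*
$$\|\varphi(Pf)-z^\delta\|^2+\delta\|Pf-x_0\|^2+\delta^2\|f\|_s^2$$
*has minimizers $f_\delta$ over $H^s$, and they satisfy $\|Pf_\delta-\hat x\|=O(\Theta(\delta))$.*

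**Proof.** Part (i) follows from Lemma 8 and Theorem 4.

In part (ii), existence follows as in Theorem 5, using the weak closedness of $\varphi$. Put $x=Pf_\delta$. We compare $f_\delta$ with $\hat f$ and apply (18) with $\epsilon^2=\delta$, $y=\hat x$ and $w'=\hat w$. This gives

$$\|\varphi(x)-z^\delta+\delta\hat w\|^2+\delta(1-q)\|x-\hat x\|^2+\delta^2\|f_\delta\|_s^2\le\delta^2\big((1+\|\hat w\|)^2+\|\hat f\|_s^2\big).$$

Thus $\|f_\delta\|_s\le c$ and
$$\|A(x-\hat x)\|\le\|\varphi(x)-z\|+\tfrac L2\|x-\hat x\|^2\le c\delta.$$
The assertion follows from (2) and (16). □
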